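# Approximating the Bayes-Optimal Linear Bandit Policy with Posterior Sampling and Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear bandits in dimension $d$ with Gaussian noise and an arbitrary prior, and ask how close an efficient algorithm can come to the regret of the Bayes-optimal policy. The algorithm is given the two oracles used by Thompson sampling: a posterior sampler and a linear optimizer. We introduce Random Region Pure Exploration (RR-PE), whose batches of queries can reproduce the observations of any competing policy. Over $T$ steps, its Bayesian regret is within a factor $O(d^2\log T)$ of the optimum on every convex action set, and within $O(d\log T)$ when the actions are listed, up to an arbitrarily small additive term. We prove that both exponents of $d$ are optimal for algorithms making polynomially many oracle calls. We also show that a loss polynomial in $d$ is unavoidable even for the standard Gaussian prior.

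## 1 Introduction

Choosing actions whose noisy rewards depend on a common unknown parameter is a basic task in experimental design, recommendation and pricing. Once a prior is fixed, the best balance between exploration and exploitation is achieved by the Bayes-optimal policy. For independent arms and discounted rewards, this is an index policy [8]. For correlated actions it is given by a dynamic program over posteriors, and generic planners [9, 13] have worst-case cost exponential in the horizon. One therefore uses substitutes such as Thompson sampling [15], information-directed sampling [16] or the knowledge gradient [17].

The known guarantees say little about how much these substitutes lose on a given problem. The bounds of [15, 16] grow like $\sqrt T$, whereas the optimal regret may be logarithmic. The instance-dependent theory of [14] is asymptotic and frequentist. Sharper Bayesian results concern Gaussian priors with special action sets or scalings [18, 20]. Approximation guarantees are known for independent arms, for the total reward [7] and, in special cases, for the number of suboptimal pulls [10]. To our knowledge, no efficient linear bandit algorithm was known to approach the optimal regret within a factor $\mathrm{poly}(d,\log T)$ for every prior, and no limit on this factor was known.

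We determine the best factor up to logarithms. It is $d$ when the actions are listed, and $d^2$ when they form a convex set accessed by linear optimization. The upper bound needs no planning. The algorithm explores a region of random size, and its observations suffice to run the optimal policy in the background, at a speed inversely proportional to the cost of that policy's queries. The lower bounds show that a polynomial amount of planning gains at most logarithmic factors in the worst case.

Several ingredients come from earlier work. Pure exploration in a region enlarged to contain a future query is used in GP-UCB-PE [6], where that query is the next UCB point. Our batches are barycentric or volumetric spanners [2, 3, 12]. Sampling inversely to the estimated regret goes back to [1], and is combined with spanners for worst-case regret in [21]. The simulation of one Gaussian observation from others is classical [11]. The lower bounds hide a small set from an oracle, as in [19], and hide long directions of a convex body, as in [5].

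Section 2 gives the model and Section 3 the algorithm. Section 4 states the results and proves the upper bound. Section 5 proves the lower bounds.

## 2 Problem Statement and Background

### 2.1 Bayesian Linear Bandits

An instance consists of a compact action set $\mathcal X$ spanning $\mathbb R^d$ and a prior $P$ on $\mathbb R^d$. Both $\mathcal X$ and the support of $P$ lie in the centered Euclidean ball of radius $D$. A parameter $\theta\sim P$ is drawn once. At step $t$ the learner plays $x_t\in\mathcal X$ and observes
$$y_t=\langle x_t,\theta\rangle+\epsilon_t ,$$
where the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The learner knows $d$, $D$, $\sigma$ and the horizon $T$.

### 2.2 Objective

The regret of an action is $\ell(x)=\max_{x'\in\mathcal X}\langle x'-x,\theta\rangle\ge0$. The Bayesian regret of a policy $\pi$ and its optimal value are
$$R_T(\pi)=\mathbb E\sum_{t\le T}\ell(x_t),\qquad R_T^\star=\inf_\pi R_T(\pi).$$
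The infimum is over all adaptive policies, with full knowledge of $(\mathcal X,P)$ and unlimited computation. We look for the smallest factor by which the regret of an efficient algorithm can exceed $R^\star_T$, uniformly over instances.

### 2.3 Oracles

An algorithm accesses the instance through two oracles.

- $\mathsf{Post}$ takes a finite list of pairs $(x,y)\in\mathbb R^d\times\mathbb R$ and returns a fresh sample from the corresponding posterior. The list may be fictitious, so lookahead and tree search are allowed.
- $\mathsf{Opt}$ takes $w\in\mathbb R^d$ and returns a maximizer of $\langle w,\cdot\rangle$ over $\mathcal X$.

In the *listed model*, $\mathcal X$ is finite and is given to the algorithm. In the *convex model*, $\mathcal X$ is convex and is known only through $\mathsf{Opt}$. An algorithm must play in $\mathcal X$ on every instance. Running times count oracle calls and real arithmetic operations.

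## 3 Batch Exploration Procedure

The algorithm plays $S=\lceil T/K\rceil$ batches of $K$ actions, and cuts the last batch at time $T$. We take
$$K=3d\ \text{ in the listed model},\qquad K=196\,d^2\ \text{ in the convex model}.$$
Given an accuracy $\delta\in(0,1]$, we set $\eta=\delta/(3T)$ and $N=\lceil4D^4/\eta^2\rceil$.

### 3.1 Posterior Regret

Let $\ell_s(x)$ be the posterior expectation of $\ell(x)$ before batch $s$. We estimate it from $N$ posterior samples $\theta^1,\dots,\theta^N$, whose average is denoted by $\hat\mu_s$:
$$\hat\ell_s(x)=\eta+\frac1N\sum_{i\le N}\big\langle\mathsf{Opt}(\theta^i)-x,\ \theta^i\big\rangle .$$
This affine function is minimized at $\mathsf{Opt}(\hat\mu_s)$. Its minimum $\hat r_s$ is at least $\eta$.

The sample average of the optimal values has expected error at most $D^2/\sqrt N$, and $\hat\mu_s$ has expected Euclidean error at most $D/\sqrt N$. Hence
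$$\mathbb E\sup_{x\in\mathcal X}|\hat\ell_s(x)-\ell_s(x)|\le\eta+2D^2/\sqrt N\le2\eta. \tag{1}$$

### 3.2 Random Region

An action can be informative without being a plausible maximizer, so the explored region must sometimes contain expensive actions. We draw $\omega_s$ uniformly in $[0,1]$ and set
$$\lambda_s=\frac{\hat r_s}{\max(\omega_s,1/S)},\qquad \mathfrak R_s=\big\{x\in\mathcal X:\ \hat\ell_s(x)\le\hat r_s+\lambda_s\big\}. \tag{2}$$
If $\hat\ell_s(x)\le S\hat r_s$, then $x\in\mathfrak R_s$ whenever $\omega_s\le\hat r_s/\hat\ell_s(x)$. Otherwise $\hat r_s<\hat\ell_s(x)/S$. In both cases,
$$\hat r_s\le\hat\ell_s(x)\Big(\Pr_{\omega_s}(x\in\mathfrak R_s)+\frac1S\Big)\qquad\text{for all }x\in\mathcal X. \tag{3}$$

### 3.3 RR-PE

A *spanner* of a set $\mathfrak R$ is a list $x^1,\dots,x^K\in\mathfrak R$, with repetitions allowed, such that every $x\in\mathfrak R$ can be written
$$x=\sum_{j\le K}\alpha_jx^j\quad\text{with}\quad\|\alpha\|_2\le1 .$$

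> **Algorithm 1: RR-PE**
>
> For $s=1,\dots,S$:
> 1. Draw $N$ samples from the current posterior, and compute $\hat\ell_s$ and $\hat r_s$.
> 2. Draw $\omega_s$ and define $\mathfrak R_s$ by Eq. 2.
> 3. Compute a spanner $x_s^1,\dots,x_s^K$ of $\mathfrak R_s$.
> 4. Play these actions and observe $y_s^1,\dots,y_s^K$.

### 3.4 Numerical Complexity

Step 1 makes $2N+1$ oracle calls, and only calls $\mathsf{Post}$ on the real history. Step 3 is described in Lemma 4. It needs $O(d\log d)$ exchanges of points, each found by scanning the list or by calls to $\mathsf{Opt}$. The total running time is polynomial in $d$, $T$, $D$ and $1/\delta$, and also in $|\mathcal X|$ in the listed model.

## 4 Regret Bounds

### 4.1 Main Results

**Theorem 1.** *For every instance and every noise level, RR-PE satisfies*
$$R_T\le2K\,(2+\log S)\,(R_S^\star+\delta).$$
*Since $R^\star_S\le R^\star_T$, its regret is $O(d\log T)(R_T^\star+\delta)$ in the listed model and $O(d^2\log T)(R_T^\star+\delta)$ in the convex model.*

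In the next two results, $c>0$ is an absolute constant, $d$ is large enough and $d\le Q\le e^{d/100}$. Only oracle calls are counted, and all other computation is free.

**Theorem 2.** *Let $\sigma=1$ and $D=70\sqrt d$. In each model there is a horizon $T\le d^5$ such that every algorithm making at most $Q$ oracle calls satisfies, on some instance,*
$$R_T\ge\frac{c\,d}{\log^4Q}\,(R_T^\star+1)\ \ \text{(listed model)},\qquad R_T\ge\frac{c\,d^2}{\log^5Q}\,(R_T^\star+1)\ \ \text{(convex model)}.$$

**Theorem 3.** *Let $\sigma=1$ and let the prior be $\mathcal N(0,I_d)$, known to the algorithm. There is a horizon $T\le d^2$ such that every algorithm making at most $Q$ calls to $\mathsf{Opt}$ satisfies, on some convex subset of the unit ball,*
$$R_T\ge c\sqrt{d/\log Q}\ (R_T^\star+1).$$

### 4.2 Discussion

For polynomial $Q$, Theorems 1 and 2 match up to logarithms (Table 1). Improving either exponent by a constant requires $\exp(d^{\Omega(1)})$ calls. No complexity-theoretic assumption is involved.

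**Table 1.** Worst-case ratio to the Bayes-optimal regret

| | Listed model | Convex model |
|---|---|---|
| Thompson sampling, $d=3$ | $\Omega(\sqrt T/\log T)$ | $\Omega(\sqrt T/\log T)$ |
| RR-PE | $O(d\log T)$ | $O(d^2\log T)$ |
| Any algorithm with $Q$ calls | $\Omega(d/\log^4Q)$ | $\Omega(d^2/\log^5Q)$ |

The first row is a version of the revealing action of [16]. Take $\sigma=1$ and $\theta=(J,-2,J/(10\sqrt T))$, where $J$ is a uniform sign. The actions are $(0,0,\pm1)$, $(0,1,0)$ and $(1,1,0)$, or their convex hull. Thompson sampling plays only $(0,0,\pm1)$. By Pinsker's inequality it picks the wrong sign with probability at least $0.45$ at each step. In contrast, $O(\log T)$ plays of $(1,1,0)$ identify $J$ with error probability $1/T$.

Theorem 1 also has a parallel reading. If $K$ workers share each batch, their average regret over $S$ rounds is within $O(\log S)$ of that of a single optimal planner.

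Finally, Eq. 1 needs only $\mathbb E\|\theta\|^2\le D^2$, and the cost of Lemma 4 is logarithmic in $\|\hat\mu_s\|$. Theorem 1 therefore also covers Gaussian priors, with polynomial expected running time.

### 4.3 Proof of the Upper Bound

Fix any policy $\pi$ of horizon $S$. For the analysis only, we run $\pi$ alongside RR-PE. At the start of batch $s$, the policy has one unanswered query $u_s$. Let $\chi_s=\mathbf 1\{u_s\in\mathfrak R_s\}$.

If $\chi_s=0$, the query stays unanswered and $u_{s+1}=u_s$. If $\chi_s=1$, we write $u_s=\sum_j\alpha_jx_s^j$ with $\alpha$ of minimal norm and give $\pi$ the answer
$$\tilde y_s=\sum_{j\le K}\alpha_jy_s^j+\sigma\sqrt{1-\|\alpha\|_2^2}\ \zeta_s ,$$
where the $\zeta_s$ are auxiliary independent standard Gaussians. The policy then issues its next query. After the last batch, we complete its run with ordinary observations. Let $w_1,\dots,w_S$ be its successive queries.

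**Lemma 1.** *The sequence $(\theta,w_1,\dots,w_S)$ has the same law as in an ordinary run of $\pi$.*

*Proof.* Condition on $\theta$, on the random seed of $\pi$, and on everything drawn before the noise of batch $s$ and $\zeta_s$. This determines $\chi_s$, the number of earlier answers and, if $\chi_s=1$, the vector $\alpha$. In that case $\tilde y_s-\langle u_s,\theta\rangle$ is a centered Gaussian of variance $\sigma^2\|\alpha\|_2^2+\sigma^2(1-\|\alpha\|_2^2)=\sigma^2$.

Now decompose according to the batch at which the $j$-th answer is delivered, including the case where it is delivered after the last batch. The noise of that answer is $\mathcal N(0,\sigma^2)$, independently of $\theta$, the seed and the earlier answers. These are the transitions of an ordinary run. ∎

The next lemma charges the estimated greedy regrets to $\pi$.

**Lemma 2.** $\displaystyle\sum_{s\le S}\mathbb E\,\hat r_s\le2R_S(\pi)+4S\eta$.

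*Proof.* Let $\mathcal F_s$ be generated by the first $s-1$ iterations, the posterior samples of iteration $s$, the seed of $\pi$ and $\zeta_1,\dots,\zeta_{s-1}$. Then $u_s$ and $\hat\ell_s$ are $\mathcal F_s$-measurable, and $\omega_s$ is independent of $\mathcal F_s$. By Eq. 3 and then Eq. 1,
$$\mathbb E\,\hat r_s\le\mathbb E\big[\hat\ell_s(u_s)(\chi_s+1/S)\big]\le\mathbb E\big[\ell_s(u_s)(\chi_s+1/S)\big]+4\eta .$$

Given the real history, the other variables generating $(\mathcal F_s,\omega_s)$ are independent of $\theta$. Therefore $\ell_s(u_s)=\mathbb E[\ell(u_s)\mid\mathcal F_s,\omega_s]$, and we may replace $\ell_s$ by $\ell$ on the right.

Each query is answered at most once, so $\sum_s\chi_s\ell(u_s)\le\sum_j\ell(w_j)$. Each $u_s$ is one of the $w_j$, so $\frac1S\sum_s\ell(u_s)\le\sum_j\ell(w_j)$ as well. By Lemma 1, $\mathbb E\sum_j\ell(w_j)=R_S(\pi)$. ∎

**Lemma 3.** *The expected regret of batch $s$ is at most $K\big((2+\log S)\,\mathbb E\hat r_s+2\eta\big)$.*

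*Proof.* Every action of the batch satisfies $\hat\ell_s(x)\le\hat r_s+\lambda_s$, and $\mathbb E[1/\max(\omega_s,1/S)]=1+\log S$. We conclude with Eq. 1. ∎

Summing Lemma 3 over $s$ and applying Lemma 2 gives
$$R_T\le K(2+\log S)\big(2R_S(\pi)+5S\eta\big).$$
Since $5S\eta\le2\delta$, taking the infimum over $\pi$ proves the bound of Theorem 1. It remains to construct the spanners, for which we adapt the exchange methods of [2, 3].

**Lemma 4.** *A spanner of $\mathfrak R_s$ of length $K$ can be computed in polynomial time.*

*Proof.* We drop the index $s$. Let $x_0=\mathsf{Opt}(\hat\mu)$ and $\Delta(x)=\langle\hat\mu,x_0-x\rangle\ge0$, so that $\mathfrak R=\{x\in\mathcal X:\Delta(x)\le\lambda\}$.

*Optimization over $\mathfrak R$.* We first show how to maximize $|\langle w,\cdot\rangle|$ over $\mathfrak R$ within a factor $7$. In the listed model we scan the list.

In the convex model, $\mathfrak R$ contains $x_0+\kappa(\mathcal X-x_0)$ for $\kappa=\min\{1,\eta/(2D\|\hat\mu\|)\}$. In particular it spans $\mathbb R^d$. Let $a$ and $b$ be the maxima of $\langle w,x-x_0\rangle$ over $\mathfrak R$ and over $\mathcal X$. Then $\kappa b\le a\le b$, and one call gives $b$. For $g=2^{-i}b$ with $1\le i\le\lceil\log_2(2/\kappa)\rceil$, compute
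$$x_g=\mathsf{Opt}\big(w+\tfrac g\lambda\hat\mu\big),\qquad x_g'=x_0+\frac{x_g-x_0}{1+\Delta(x_g)/\lambda}\in\mathfrak R .$$
One of these $g$ lies in $[a/4,a/2]$. For this $g$, optimality of $x_g$ gives
$$\langle w,x_g-x_0\rangle-g\,\Delta(x_g)/\lambda\ge a-g\ge g,$$
so $\langle w,x'_g-x_0\rangle\ge g\ge a/4$. Thus $\max_{\mathfrak R}\langle w,\cdot\rangle\le4\langle w,x'_g\rangle-3\langle w,x_0\rangle$. We repeat this for $-w$ and keep the best of $x_0$ and all the points $x'_g$. This gives the factor $7$.

*Initial basis.* In the listed model we work in the span of $\mathfrak R$, and pad the final list with repetitions if that span has dimension less than $d$. Start from any basis. For $i=1,\dots,d$, replace its $i$-th vector by a point $b_i\in\mathfrak R$ that maximizes the absolute determinant within a factor $7$.

Let $\phi_i$ be the linear form optimized at step $i$, normalized by $\phi_i(b_i)=1$. Then $|\phi_i|\le7$ on $\mathfrak R$, and $\phi_i(b_j)=0$ for $j<i$. In the coordinates $(\phi_1,\dots,\phi_d)$, the basis $(b_i)$ has determinant $1$ and every point of $\mathfrak R$ has norm at most $7\sqrt d$.

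*Convex model.* Apply the approximate maximization to each coordinate form of the current basis. If it finds a point whose $i$-th coordinate exceeds $2$ in absolute value, put that point in place of $b_i$. This at least doubles the absolute determinant, which never exceeds $(7\sqrt d)^d$. After $O(d\log d)$ exchanges, all points of $\mathfrak R$ have coordinates in $[-14,14]$. Repeating each $b_i$ exactly $196d$ times gives a spanner.

*Listed model.* Start with three copies of each $b_i$, and let $G=\sum_jx^j(x^j)^\top$. While some $x\in\mathfrak R$ has $x^\top G^{-1}x>1$, add it, which at least doubles $\det G$. Then remove the point with the smallest value of $(x^j)^\top G^{-1}x^j$. These $3d+1$ values sum to $d$, so the removal multiplies $\det G$ by at least $2/3$. As $\det G\le(147d)^d$, there are $O(d\log d)$ exchanges. At the end, $\alpha_j=(x^j)^\top G^{-1}x$ represents any $x\in\mathfrak R$ with $\|\alpha\|_2^2=x^\top G^{-1}x\le1$. ∎

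## 5 Hard Instances

For Theorem 2, the parameter contains a long codeword, and the best action is a label attached to it. A few hidden projections of the codeword determine the label. An algorithm that cannot find these projections has to identify the whole codeword. Throughout, $o(1)$ is as $d\to\infty$, uniformly in $Q$.

### 5.1 Description of the Instances

Set $m=d-2$ and $k=\lceil30\log Q\rceil\le m$. Let $\rho=1$ in the listed model and $\rho=\sqrt{k/m}$ in the convex model, and define
$$M=\lceil e^{m/10}\rceil,\quad\Gamma=64\sqrt m,\quad B=\frac m{4000\rho^2},\quad T=\lceil(5\Gamma B)^2\rceil,\quad\gamma=\frac1{10\sqrt T}.$$

*Prior.* Draw codewords $c_1,\dots,c_M$ independently from $\mathcal N(0,64I_m)$. Each receives a label $J_i\in\{-1,0,1\}$ as described below. The prior is uniform on the atoms $(c_i,-\Gamma,\gamma J_i)$ with $J_i\neq0$. We write $\theta=(c,-\Gamma,\gamma J)$.

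*Actions.* For $\mathcal U\subset\mathbb R^m$, let $\mathcal X(\mathcal U)$ be the set of points $(pu,p,z)$ with $u\in\mathcal U$. In the listed model, $p\in\{0,1\}$ and $z\in\{-1,0,1\}$. In the convex model, $p\in[0,1]$ and $z\in[-1,1]$.

*Hidden directions.* Draw $v_1,\dots,v_k$ independently, and write $Vc=(\langle v_l,c\rangle)_{l\le k}$.

- In the listed model, each $v_l$ is a uniformly chosen standard basis vector, and $\mathcal U_0=\mathcal U_1=\{0,e_1,\dots,e_m\}$.
- In the convex model, $v_l\sim\mathcal N(0,I_m/m)$. The set $\mathcal U_0$ is the centered ball of radius $\rho$, and $\mathcal U_1=\mathrm{conv}(\mathcal U_0\cup\{v_1,\dots,v_k\})$.

*Labels.* Take a Poisson process of intensity $2^{-k}$ on $\mathbb R^k$ and mark its points with independent uniform signs. If the cube $y+[-1,1]^k$ contains exactly one point, and that point is within sup-distance $1-1/k$ of $y$, let $h(y)$ be its mark. Otherwise let $h(y)=0$. Each sign has probability
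$$q=\tfrac1{2e}(1-1/k)^k\ge1/22 .$$
The values of $h$ at points with pairwise sup-distances greater than $2$ are independent.

The *planted instance* has action set $\mathcal X(\mathcal U_1)$ and labels $J_i=h(Vc_i)$. The *reference instance* has action set $\mathcal X(\mathcal U_0)$ and independent labels with the law of $h(0)$. The planted oracle $\mathsf{Opt}$ returns the answer of the reference oracle whenever that answer is optimal.

Call a draw *regular* if some label is nonzero, all $\|c_i\|\le16\sqrt m$, all $\|v_l\|\le2$, and any two codewords differ by more than $2$ in at least $m/2$ coordinates. Each norm condition fails with probability at most $e^{-m/2}$. A coordinate difference lies in $[-2,2]$ with probability at most $0.15$, so by Hoeffding's inequality the last condition fails with probability at most $M^2e^{-0.245m}$. The reference draw is therefore regular with probability $1-o(1)$.

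On a regular draw the radius $D$ is respected, $|\langle u,c\rangle|\le\Gamma/2$ for all $u\in\mathcal U_1$, and
$$\ell(pu,p,z)=p\,(\Gamma-\langle u,c\rangle)+\gamma\,(1-zJ). \tag{4}$$

### 5.2 Proof of Theorem 2

**Lemma 5.** *On every regular planted instance, $R^\star_T+1=O(\Gamma k^3\log d)$.*

*Proof.* Play each $(v_l,1,0)$ exactly $n=\lceil8k^2\log(2kT)\rceil$ times, stopping if the horizon is reached. This costs at most $2\Gamma kn$. With probability at least $1-1/T$, the empirical means plus $\Gamma$ form a vector $\hat y$ with $\|\hat y-Vc\|_\infty\le1/(2k)$. Since $h(Vc)=J\ne0$, exactly one Poisson point is then within sup-distance $1-1/(2k)$ of $\hat y$, and its mark is $J$. Playing $(0,0,z)$ with $z$ equal to this mark for the remaining steps costs at most $2\gamma$ in expectation. ∎

Fix an algorithm making at most $Q$ calls, and consider the event
$$F=\Big\{\sum_tp_t>B\Big\}\cup\Big\{J\sum_tz_t\le0\Big\}.$$
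On a regular draw, Eq. 4 shows that $F$ forces a regret of at least $\min(\Gamma B/2,\gamma T)=\Gamma B/2$.

**Lemma 6.** *For the reference instance, $\Pr(F)\ge0.35-o(1)$.*

*Proof.* Truncate the algorithm as follows. When it is about to exceed $Q$ calls, to leave $\mathcal X(\mathcal U_0)$, or to bring $\sum_tp_t$ above $B$, it stops calling the oracles and plays $0$ from then on. On a regular draw only the third case can occur. It thus suffices to show that the truncated algorithm has $J\sum_tz_t\le0$ with probability at least $0.35-o(1)$.

Condition on the set of indices with nonzero labels. Its size $M'$ is at least $M/20$ with probability $1-o(1)$. The $M'$ atoms are independent and identically distributed, so we may take $\theta$ to be the first. Implement each call to $\mathsf{Post}$ as a race: every atom receives a fresh exponential variable divided by its likelihood, and the smallest value wins.

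Consider the *withheld run*, in which the first atom is left out of all races but still generates the rewards $Y=(y_1,\dots,y_T)$. Let $W$ be the event that this atom would have won one of the races. Outside $W$, the withheld run coincides with the real run. Let $Z$ collect the other atoms, all exponential variables and the seed of the algorithm. Then $Z$ is independent of $\theta$, and the actions of the withheld run are functions of $Z$ and past rewards.

*The label is not learned.* Given $(c,Z)$, the laws of $Y$ under $J=1$ and $J=-1$ have Kullback–Leibler divergence at most $2T\gamma^2=0.02$. Their total variation distance is at most $0.1$. Hence $J\sum_tz_t\le0$ with probability at least $0.45$ in the withheld run.

*The event $W$ is unlikely.* Given $(J,Z)$ and past rewards, $c$ is Gaussian with covariance at most $64I_m$. Step $t$ therefore carries at most $\frac12\log(1+64\rho^2p_t^2)\le32\rho^2p_t$ nats about $c$, and
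$$I(\theta;Y\mid Z)\le\log2+32\rho^2B=\log2+m/125 .$$

The event $W$ is determined by $(\theta,Y,Z)$. Suppose instead that the rewards were generated by an independent copy of $\theta$. Then $W$ would be the event that the sampler on all $M'$ atoms returns the first atom during a run on that independent parameter. By symmetry, this has probability at most $Q/M'$. The data processing inequality, applied to the indicator of $W$, gives
$$\Pr(W)\le\frac{I(\theta;Y\mid Z)+\log2}{\log(M'/Q)}\le\frac{m/125+2\log2}{0.09\,m-4}\le0.1$$
for large $m$. Subtracting this from $0.45$ proves the lemma. ∎

We now transfer this bound to the planted instance.

**Lemma 7.** *With probability at least $0.35-o(1)$, the planted draw is regular and $F$ occurs.*

*Proof.* We implement $\mathsf{Post}$ so that it reads few labels. For each pair $(i,j)\in\{1,\dots,M\}\times\{\pm1\}$, divide a fresh exponential variable by the likelihood of $(c_i,-\Gamma,\gamma j)$. Scan the pairs in increasing order of these values, and return the atom of the first pair with $J_i=j$. This is an exact posterior sample. We draw $\theta$ in the same way from the empty data set.

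In the reference instance, each label read for the first time ends the current call with probability $q$. At most $22(Q+1)$ labels are thus read in expectation, and at most $Q^2$ with probability $1-o(1)$.

Call a run *clean* if the two following conditions hold.

1. The points $Vc_i$ whose labels are read have pairwise sup-distances greater than $2$.
2. In the convex model, $\langle v_l,w\rangle\le\rho\|w\|$ for all $l$ and all queries to $\mathsf{Opt}$, where $w$ denotes the first $m$ coordinates of the query.

The reference run is independent of $V$. For two codewords of a regular codebook, $|\langle v_l,c_i-c_{i'}\rangle|\le2$ has probability at most $1/2$ in the listed model. In the convex model this inner product is a centered Gaussian of variance at least $2$, so the probability is at most $0.85$. Each inequality in the second condition fails with probability at most $e^{-k/2}$. The reference run is therefore regular and clean except with probability
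$$o(1)+Q^4(0.85)^k+Qke^{-k/2}=o(1).$$

Finally, fix the codewords, $V$, the exponential variables, the noise and the seed. A run is then determined by the sequence of label values that it reads. Along a clean run, the two optimization oracles give the same answers. The labels read are also values of $h$ at separated points, so they have the same joint probability as independent labels. Every clean run thus has the same probability in both instances, and Lemma 6 gives the claim. ∎

By Lemma 7, some regular planted instance has $\Pr(F)\ge0.3$, and hence $R_T\ge0.15\,\Gamma B$. With Lemma 5,
$$\frac{R_T}{R^\star_T+1}=\Omega\Big(\frac{m}{\rho^2k^3\log d}\Big).$$
Substituting the two values of $\rho$ and using $\log d\le\log Q$ proves Theorem 2. ∎

### 5.3 Proof of Theorem 3

Here we take $\rho^2=12(\log Q)/d$ and $T=\lfloor d/(4\rho^2)\rfloor$, so that $2d\le T\le d^2$. Let $\mathcal X_0$ be the centered ball of radius $\rho$. Let $\mathcal X_1=\mathrm{conv}(\mathcal X_0\cup\{v_1,\dots,v_d\})$, where $(v_l)$ is a uniformly random orthonormal basis. For each fixed $w$, the spherical cap bound [4] gives
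$$\Pr\big(\langle v_l,w\rangle>\rho\|w\|\big)\le e^{-d\rho^2/2}=Q^{-6}. \tag{5}$$

On $\mathcal X_0$, the posterior mean $\mu_t$ before step $t$ satisfies
$$\mathbb E\|\mu_t\|^2=d-\mathbb E\operatorname{tr}\Big(I+\sum_{i<t}x_ix_i^\top\Big)^{-1}\le T\rho^2\le d/4 .$$
The expected reward per step is thus at most $\rho\sqrt d/2$, while the optimum is $\rho\,\mathbb E\|\theta\|\ge0.9\rho\sqrt d$. Given this run and $\theta$, Eq. 5 shows that all oracle answers remain valid on $\mathcal X_1$ with probability at least $1-Q^{-4}$. Enlarging the action set only increases regret. Hence $R_T\ge0.3\rho\sqrt d\,T$ on $\mathcal X_1$ for some basis.

For any basis, the norm and direction of $\theta$ are independent, so Eq. 5 bounds the expected optimal value by $(\rho+dQ^{-6})\,\mathbb E\|\theta\|$. A policy knowing $\mathcal X_1$ can play each $v_l$ exactly $n=\lceil\sqrt{T/d}\rceil$ times, with expected reward zero. Its posterior mean $\mu$ then has law $\mathcal N(0,\frac n{n+1}I)$, and the action $\rho\mu/\|\mu\|$ earns at least $\rho(1-1/n)\,\mathbb E\|\theta\|$ per step. Therefore
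$$R_T^\star\le\rho\sqrt d\,(nd+T/n)+Td^{3/2}Q^{-6}\le3\rho d\sqrt T+1 .$$
The ratio $R_T/(R^\star_T+1)$ is thus $\Omega(\sqrt{T/d})=\Omega(\sqrt{d/\log Q})$. ∎

## 6 Conclusion

We have shown that posterior sampling and linear optimization suffice to approach the Bayes-optimal regret of a linear bandit for every prior. The factor is $d$ for listed actions and $d^2$ for convex action sets, up to logarithms, and neither exponent can be improved with polynomially many oracle calls.

Three questions remain open. We do not know whether the factor $\log T$ in Theorem 1 is necessary. For Gaussian priors in the convex model, our results only place the best exponent of $d$ between $1/2$ and $2$. Our spanners also use convex combinations of oracle answers, so nonconvex action sets given only by an oracle would need a further argument.
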